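# The Vector Envelope Theorem at a Prescribed Parameter: Hölder Estimates and Quasianalyticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite-dimensional vector programs with regular equality constraints depending on a parameter, whose solutions remain in a compact set. We prescribe the parameter and ask how the optimal vector selected by almost every positive functional $T$ reacts to a perturbation. No convexity, uniqueness or second-order condition is assumed. For $C^r$ data, $r\ge2$, with $n$ degrees of freedom, the optimal vector is Hölder calm with every exponent below $\max\{1/2,1-n/r\}$. For $n\ge2$ and $r\ge3$, this exponent cannot be raised by more than $(2r)^{-1/2}$. For definable data, we compute the convex hull of the contingent derivative from the dependence of the Lagrange multipliers on $T$. Among strongly log-convex Denjoy–Carleman classes, this envelope theorem holds exactly in the quasianalytic ones.

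**Key words:** Envelope Theorem; $T$-optimal Solution; Contingent Derivative; Hölder Calmness; Lower Envelope; Quasianalytic Class.

## 1 Introduction

The envelope theorem obtains the rate of change of an optimal value from a Lagrange multiplier. The reciprocity relations of Hotelling [1], in 1932, and Samuelson [2], in 1947, go one order further and describe the response of the individual terms of the objective. The directional form of the envelope theorem needs only compactness and regular constraints [3]. Results on the response of solutions usually rest on second-order conditions; see Bonnans and Shapiro [4] and Gfrerer and Klatte [5].

In vector programming, Balbás, Fernández and Jiménez Guerra [6] studied $T$-optimal solutions, which minimize the composition of the objective with a positive operator $T$. In 2015, García and Melguizo Padial [7, Theorem 3.11] computed the contingent derivative of the map $\Phi_T$ that assigns to each parameter its $T$-optimal values. They assume a differentiable selection of solutions, the derivability of a dual map $\Psi$, and the differentiability of $T\Psi$. The component of $\Psi$ in $\operatorname{Ker}T$ is normalized by the optimal vector itself, so it is natural to ask what follows from the data alone.

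Our question is the following. *If the parameter $p_0$ is prescribed, how regular is $\Phi_T$ at $p_0$ for almost every real-valued $T$, and do the scalar multipliers determine its derivative?*

The closest result we know is due to Fornasier, Klemenc and Scagliotti [8] and Klemenc and Scagliotti [9]. For almost every weight, all minimizing sequences have the same limiting objective vector. This is a qualitative statement. The genericity theorems of Spingarn and Rockafellar [10], Bolte, Daniilidis and Lewis [11], and Drusvyatskiy, Ioffe and Lewis [12] give smooth dependence, but they tilt the objective in every decision variable. Varying $T$ alone may leave the program degenerate for all weights. Recent derivative formulas for efficient values, such as those of Bao and Cao [13], impose recession conditions at the solutions. Statements for almost every pair $(p,T)$ give no information at a prescribed $p_0$.

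We work in finite dimensions, with regular constraints and solutions in a compact set (Hypothesis 2.1), and obtain three answers.

1. For $C^r$ data, $r\geq2$, and $n$ degrees of freedom, $\Phi_T$ is Hölder calm at $p_0$ for almost every $T$, with every exponent below $\max\{1/2,1-n/r\}$. The exponent $1/2$ is a routine consequence of Alexandrov's theorem; the gain beyond it is the point. For $n\ge2$ and $r\ge3$, our exponent is optimal up to $(2r)^{-1/2}$, and up to $4n/r^2$ when $r\ge4n$. We do not determine the exact exponent for fixed $n$ and $r$.
2. For definable data, in particular analytic or quasianalytic data, $\Phi_T$ is calm and derivable at $p_0$ for almost every $T$. It satisfies a reciprocity formula even when solutions and multipliers are not unique.
3. In every non-quasianalytic class of Subsection 2.2, and hence in $C^\infty$, calmness and derivability can fail for a whole open set of weights. The derivative can also exist and be an arbitrary measurable function of the weight ratio, with values in $\operatorname{Ker}T$, while every multiplier is zero.

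The first result uses Yomdin's method of polynomial approximation on small cubes [14], together with Davenport–Schinzel bounds [15]. The second uses an interchange of limits familiar from stratification theory (compare Loi [16]) and the theorem of Rolin, Speissegger and Wilkie [17].

Section 2 fixes the setting and lists the tools. Section 3 contains the main results, Theorems 3.3, 3.6, 3.9 and 3.11, and closes with an example.

## 2 Notation and preliminaries

### 2.1 Definition of the problem

Let $X=\mathbb R^{n+m}$, $Z=\mathbb R^m$, $P=\mathbb R^l$ and $Y=\mathbb R^k$, with $n\ge1$ and $Y$ ordered by a closed pointed convex cone. Let $D\subset X$ and $V\subset P$ be open, and let $f:D\to Y$ and $g:D\times V\to Z$ be at least $C^1$. We consider

$$\operatorname{Min} f(x),\qquad x\in D,\quad g(x,p)=0, \tag{$P_p$}$$

and call $n$ the number of degrees of freedom. Fix $p_0\in V$ and a nonempty open set $\Omega\subset Y^*$ of positive functionals, called *weights*. A feasible point is *$T$-optimal* if it minimizes $Tf$ over the feasible set. The minimum is denoted by $v(p,T)$. The following is assumed throughout.

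**Hypothesis 2.1.** *There is a compact set $K\subset D$ such that, for all $(p,T)\in V\times\Omega$, $T$-optimal solutions exist and all lie in $K$. Moreover, $d_xg(x,p)$ is surjective whenever $x\in K$ and $g(x,p)=0$.*

Each $T$-optimal solution $x$ of $(P_p)$ then has a unique multiplier $L\in Z^*$ with $T\,df(x)+L\,d_xg(x,p)=0$. We put $\lambda(x,p,T):=L\,d_pg(x,p)\in P^*$, which depends continuously on its arguments.

**Definition 2.2.** *For $T\in\Omega$ and $u\in P$, let*

$$\begin{aligned}
\Phi_T(p)&:=\{f(x): x\text{ is $T$-optimal for }(P_p)\},\\
\Lambda(T)&:=\{\lambda(x,p_0,T): x\text{ is $T$-optimal for }(P_{p_0})\},\\
\ell_u(T)&:=\min\{\lambda u:\lambda\in\Lambda(T)\}.
\end{aligned}$$

These are the counterparts of the objects of [7]: $\Phi_T$ is the $T$-perturbation map, and $\Lambda(T)$ corresponds to $T\Psi(p_0)$. Gradients with respect to $T$ are regarded as elements of $Y$.

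### 2.2 Some tools from set-valued analysis and tame geometry

We call $\Phi_T$ *$\theta$-calm* at $p_0$ if $\Phi_T(p_0)$ is a singleton $\{y_T\}$ and

$$\sup_{y\in\Phi_T(p)}|y-y_T|=O(|p-p_0|^\theta)\qquad(p\to p_0).$$

*Calm* means $1$-calm. We call $\Phi_T$ *differentiable* at $p_0$, with derivative the linear map $\Phi_T'(p_0)$, if it is calm and $y-y_T-\Phi_T'(p_0)(p-p_0)=o(|p-p_0|)$ uniformly in $y\in\Phi_T(p)$.

The contingent derivative $D\Phi_T(p_0,y)(u)$ consists of the vectors $w$ such that

$$\liminf_{h\downarrow0}\ h^{-1}\operatorname{dist}\big((p_0,y)+h(u,w),\operatorname{Graph}\Phi_T\big)=0. \tag{1}$$

The map is *derivable* at $(p_0,y)$ if this lower limit is a limit for all such $(u,w)$; see [18].

We write $\partial^+$ for the Fréchet superdifferential and $\partial$ for Clarke's generalized gradient. For a locally Lipschitz function, the former is a convex subset of the latter. The latter is the convex hull of the limits of gradients taken outside any given null set [19, Theorem 2.5.1].

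*Definable* refers to a fixed o-minimal expansion of the real field. A property is *generic* in a ball if it holds on a definable open subset of full measure. We use the following facts from [20].

**(F1)** A definable set with empty interior has null closure. A definable map on an open set is $C^1$ outside a definable set with empty interior.

**(F2)** A definable function of $h>0$ is monotone near $0$. A definable family of nonempty sets has a definable selection.

**(F3)** If a definable set $\Gamma\subset\mathbb R^k\times\mathbb R^d$ has closed fibres, then it is relatively closed over a definable open set of full measure in $\mathbb R^k$. This follows from definable triviality.

**(F4)** In a semialgebraic family of subsets of $\mathbb R$, the number of components is bounded. The members of a semialgebraic family of functions of one variable are piecewise $C^1$ and monotone, with a bounded number of pieces.

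We also need a bound for lower envelopes.

**(F5)** Let $E_1,\dots,E_N$ be functions from an interval to $\mathbb R\cup\{+\infty\}$, and suppose each set $\{E_i\le E_j\}$ has at most $s$ components. Then the interval splits into at most $C_sN\log(2N)$ intervals and points, on each of which one $E_i$ is minimal.

Indeed, the successive least minimizing indices contain no alternation of two symbols longer than $2s+1$. They therefore form a Davenport–Schinzel sequence of bounded order, whose length is $O(N\log(2N))$ [15].

Finally, let $M=(M_j)_{j\ge0}$ satisfy $M_0=1$, with $M_j/j!$ nondecreasing and log-convex. The *Denjoy–Carleman class* $C^M$ consists of the smooth functions $F$ that satisfy $|\partial^\alpha F|\le C^{|\alpha|+1}M_{|\alpha|}$ on each compact set, for some $C$. It is *quasianalytic* exactly when $\sum M_j/M_{j+1}=\infty$. The choice $M_j=j!$ gives the analytic functions. By [17], the restrictions to compact boxes of the functions of a quasianalytic class are definable in one o-minimal structure.

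We call the program *definable* if $f$ and $g$ are definable on neighbourhoods of $K$ and $K\times\{p_0\}$, respectively. Programs with data in a quasianalytic class are thus definable.

## 3 Sensitivity analysis

We begin with standard consequences of Hypothesis 2.1. Statement (iii) is the directional envelope theorem; compare [3]. Put $Q=[0,1]^n$.

**Proposition 3.1.** *Let $f,g$ be $C^r$, $r\ge1$. There are a closed ball $V_0\subset V$ centred at $p_0$ and finitely many $C^r$ maps $F_i:Q\times V_0\to Y$ with the following properties.*

*(i) $v(p,T)=\min_i\min_{z\in Q}TF_i(z,p)$ on $V_0\times\Omega$. For each $T$-optimal solution $x$ of $(P_p)$, $p\in V_0$, there are $i$ and $z$ with*

$$F_i(z,p)=f(x),\qquad T\,d_zF_i(z,p)=0,\qquad T\,d_pF_i(z,p)=\lambda(x,p,T).$$

*(ii) If $v(p_0,\cdot)$ is differentiable at $T$, with gradient $y_T$, then $\Phi_T(p_0)=\{y_T\}$.*

*(iii) Let $h_j\downarrow0$ and $u_j\to u$. Let $x_j$ be $T$-optimal at $p_j=p_0+h_ju_j$, with $x_j\to x$. Then $x$ is $T$-optimal at $p_0$, and*

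$$\lim_j\frac{v(p_j,T)-v(p_0,T)}{h_j}=\lambda(x,p_0,T)u=\ell_u(T).$$

*Proof.* Statement (i). The implicit function theorem and compactness give finitely many $C^r$ maps $\varphi_i:Q\times V_0\to D$ with $g(\varphi_i(z,p),p)=0$, such that every feasible point in $K$ is some $\varphi_i(z,p)$ with $z$ interior to $Q$. Take $F_i=f\circ\varphi_i$. The two differential identities follow by differentiating the constraint and applying the multiplier. In particular $v$ is continuous, so the set of optimal triples $(x,p,T)$ is closed in $K\times V_0\times\Omega$.

Statement (ii). If $y\in\Phi_T(p)$ and $T+S\in\Omega$, then

$$v(p,T+S)\le v(p,T)+Sy. \tag{2}$$

Thus $y$ is a supergradient of $v(p,\cdot)$ at $T$.

Statement (iii). Keeping the chart point of a solution at $p_0$ fixed shows that the upper limit of the quotient is at most $\ell_u(T)$. If $(i_j,z_j)$ represents $x_j$, then

$$v(p_j,T)-v(p_0,T)\ge TF_{i_j}(z_j,p_j)-TF_{i_j}(z_j,p_0)=h_j\big(\lambda(x_j,p_j,T)u_j+o(1)\big).$$

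So the lower limit is at least $\lambda(x,p_0,T)u\ge\ell_u(T)$. $\square$

### 3.1 Programs with finitely many derivatives

Let $\omega(T,h)$ be the diameter of $\bigcup_{|p-p_0|\le h}\Phi_T(p)$. It is upper semicontinuous in $T$, as are the diameters of the coordinate projections of this set. The next estimate is the main step.

**Proposition 3.2.** *Let $f,g$ be $C^r$, $r\ge2$, and let $B\subset\Omega$ be a closed coordinate cube. There is $C$ such that, for all small $h>0$ and all $\delta>0$,*

$$\operatorname{meas}\{T\in B:\omega(T,h)>\delta\}\le C\,\delta^{-1}h^{1-n/r}\log^2(1/h).$$

*Proof.* Fix a coordinate functional $e\in Y^*$ and a section $T_t=T_0+te$, $t\in I$, of $B$. By Fubini's theorem, it suffices to prove the estimate on $I$ for the diameter of the $e$-coordinate. All constants below are independent of the section.

*Part I: polynomial approximation.* In each chart, divide $Q$ into $\lceil h^{-1/r}\rceil^n$ equal cubes. This gives $N\le Ch^{-n/r}$ cubes in all. On the $\nu$-th cube take a Taylor polynomial of degree $r-1$ of $F_i(\cdot,p_0)$, and rescale that cube to $Q$. We obtain a polynomial $G_\nu:Q\to Y$. In the rescaled variable, both the remainder and its differential are $O(h)$. Put

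$$\psi_\nu(t)=\min_QT_tG_\nu,\qquad \psi=\min_\nu\psi_\nu.$$

Then $|\psi(t)-v(p,T_t)|\le Ch$ for $|p-p_0|\le h$. The maps $F_i$ and $d_zF_i$ are Lipschitz in $p$. Hence, by Proposition 3.1(i), for every $y\in\Phi_{T_t}(p)$ with $|p-p_0|\le h$ there are $\nu$ and $z\in Q$ such that

$$|y-G_\nu(z)|\le C_1h,\qquad T_tG_\nu(z)\le\psi(t)+C_1h,\qquad |T_t\,dG_\nu(z)|\le C_1h. \tag{3}$$

*Part II: a second envelope.* For $0<|s|\le1$, we minimize with the weight $T_{t+s}$ among the points that are nearly stationary for $T_t$:

$$E_\nu(t)=\min\{T_{t+s}G_\nu(z):z\in Q,\ |T_t\,dG_\nu(z)|\le C_1h\},\qquad E=\min_\nu E_\nu.$$

Here $\min\emptyset=+\infty$, and $E$ is finite by (3). Where $E_\nu(t)$ is finite, let $z_\nu(t)$ be the lexicographically first minimizer.

The functions $\psi_\nu$, $E_\nu$ and $z_\nu$ belong to semialgebraic families that depend only on $n,r,k$. The parameters are $T_0$, $s$, $C_1h$ and the coefficients of $G_\nu$. Apply (F4) and (F5) to both envelopes, and then (F4) to each piece of the common refinement. Up to finitely many points, $I$ is divided into at most $CN\log(2N)$ open intervals $J$, on each of which:

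- $\psi=\psi_{\nu'}$ and $E=E_\nu$ for fixed indices $\nu',\nu$;
- $\psi$ and $z_\nu$ are $C^1$;
- the coordinates of $z_\nu$ and the function $\rho(t):=T_tG_\nu(z_\nu(t))-\psi(t)$ are monotone.

Note that $0\le\rho\le C$. Put $\zeta=T_t\,dG_\nu(z_\nu)z_\nu'$. The curve $z_\nu$ has length at most $n$ on $J$, so

$$\int_J|\zeta|\le nC_1h,\qquad \int_J\frac{|\rho'|}{\rho+2h}\le C\log(1/h). \tag{4}$$

Since $\rho'=eG_\nu(z_\nu)-\psi'+\zeta$, we also have

$$E=\psi+s\psi'+\rho+s\rho'-s\zeta. \tag{5}$$

*Part III: the exceptional set.* Suppose that $t\in J$ and that some $y$ as in (3) satisfies

$$s\,(ey-\psi'(t))\le-(2C_1+2)h. \tag{6}$$

By (3),

$$E(t)\le\psi(t)+s\,ey+2C_1h\le\psi(t)+s\psi'(t)-2h.$$

Then (5) gives $\rho+2h\le|s|(|\rho'|+|\zeta|)$ at $t$, and therefore

$$1\le|s|\Big(\frac{|\rho'|}{\rho+2h}+\frac{|\zeta|}{2h}\Big).$$

By (4), the set of these $t\in J$ has measure at most $C|s|\log(1/h)$. Summing over $J$ gives $C|s|h^{-n/r}\log^2(1/h)$.

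Take $s=\pm(2C_1+2)h/\delta$. If $|s|>1$, the required estimate is trivial. Otherwise, outside the two exceptional sets, all the vectors $y$ satisfy $|ey-\psi'(t)|<\delta$. Their $e$-coordinates then have diameter at most $2\delta$. $\square$

**Theorem 3.3.** *Assume Hypothesis 2.1, and let $f,g$ be $C^r$ for an integer $r\ge2$. For almost every $T\in\Omega$, the map $\Phi_T$ is $\frac12$-calm at $p_0$, and*

$$\sup_{y\in\Phi_T(p)}|y-y_T|=O\Big(|p-p_0|^{1-n/r}\log^4\frac1{|p-p_0|}\Big).$$

*If $f,g$ are $C^\infty$, then for almost every $T$ the map $\Phi_T$ is $\theta$-calm at $p_0$ for all $\theta<1$.*

*Proof.* The function $v(p_0,\cdot)$ is locally concave. By Alexandrov's theorem, for almost every $T$ and all small $S$,

$$v(p_0,T+S)\ge v(p_0,T)+Sy_T-C|S|^2.$$

Since $v$ is Lipschitz in $p$, inequality (2) gives $S(y_T-y)\le C(|S|^2+|p-p_0|)$ for $y\in\Phi_T(p)$. Choosing $|S|=|p-p_0|^{1/2}$ proves the first assertion.

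For the second, apply Proposition 3.2 with $h=2^{-j}$ and $\delta=j^4h^{1-n/r}$. The exceptional sets have measure $O(j^{-2})$, so the Borel–Cantelli lemma applies. Countably many cubes cover $\Omega$. The last assertion follows by intersecting over $r$. $\square$

We now show that this exponent is close to optimal. The examples are built from functions whose partial minimum has many narrow wells.

**Definition 3.4.** *Let $0<A\le1$ and $1/\eta\in\mathbb N$. A smooth function $H$ on $\mathbb R\times\mathbb R^{n-1}$ is an $(A,\eta)$-comb if:*

*(a) $H(a,b)\ge A\min\{\operatorname{dist}(a,\eta\mathbb Z),\eta/4\}^2$ everywhere;*

*(b) whenever $a_0\in\eta\mathbb Z\cap[0,1]$ and $|a-a_0|\le\eta/4$, there is $b\in[0,1]^{n-1}$ with $H(a,b)=A(a-a_0)^2$.*

For $r\ge3$, define

$$\mu_1=\frac1{r-2},\qquad \mu_n=\frac{n+2(n-1)\mu_{n-1}}{r-2}. \tag{7}$$

We write $\asymp$ for equality up to factors depending only on $n$ and $r$.

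**Proposition 3.5.** *Let $n\ge1$ and $r\ge3$. There is a sequence of $(A,\eta)$-combs on $\mathbb R^n$, bounded in the $C^r$ norm, with $A\to0$ and $\eta\asymp A^{\mu_n}$.*

*Proof.* For $n=1$, take a smooth $1$-periodic function $H_0$ equal to $a^2$ for $|a|\le1/4$ and at least $1/16$ for $1/4\le|a|\le1/2$. Then $\eta^rH_0(a/\eta)$ is a comb with $A=\eta^{r-2}$.

Let $n\ge2$, and let $H'$ be an $(A',\eta')$-comb from the sequence on $\mathbb R^{n-1}$. Put $\tau=\sqrt{A'}$ and

$$H_1(a,b)=(a-\tau b_1)^2+H'(b).$$

Condition (a) and the inequality $\alpha^2+\beta^2\ge(\alpha+\beta)^2/2$ give

$$H_1(a,b)\ge\tfrac12\min\{\operatorname{dist}(a,\tau\eta'\mathbb Z),\tau\eta'/4\}^2. \tag{8}$$

Let $a_0\in\tau\eta'\mathbb Z\cap[0,\tau]$ and $|a-a_0|\le\tau\eta'/4$. By (b), equality holds in (8) at a point $(a,b)\in[-2,2]^n$ with $\tau b_1=(a+a_0)/2$.

Fix a smooth $\chi:\mathbb R^n\to[0,1]$, equal to $1$ on $[-2,2]^n$ and supported in $(-3,3)^n$. The function $H_2=\chi H_1+1-\chi$ satisfies (8), with the same cases of equality, and has bounded $C^r$ norm.

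Let $\rho$ be the largest number not exceeding $\tau^{1/(n-1)}/144$ for which $1/(\rho\tau)$ is a positive integer. Then $\tau\asymp\rho^{n-1}$. The set $6\rho\mathbb Z^{n-1}\cap[1/4,3/4]^{n-1}$ has at least $(24\rho)^{1-n}\ge6/\tau$ points. Run through them cyclically as $b^0,b^1,\dots$, and put

$$z^i=(i\rho\tau,b^i),\qquad 0\le i<1/(\rho\tau).$$

The cubes $z^i+(-3\rho,3\rho)^n$ are disjoint, since equal $b$-coordinates occur only for indices at least $6/\tau$ apart. Define $H(z)=\rho^rH_2((z-z^i)/\rho)$ on the $i$-th cube, and $H=\rho^r$ elsewhere.

This function is smooth and has bounded $C^r$ norm. Put $A=\rho^{r-2}/2$ and $\eta=\rho\tau\eta'$. Condition (a) follows from (8), because $i\rho\tau\in\eta\mathbb Z$. Condition (b) follows from the cases of equality, because the intervals $[i\rho\tau,(i+1)\rho\tau]$ cover $[0,1]$. Finally,

$$\eta\asymp\rho^{\,n+2(n-1)\mu_{n-1}}\asymp A^{\mu_n}.\qquad\square$$

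All our counterexamples have the form

$$x=(a,b,c)\in\mathbb R\times\mathbb R^{n-1}\times\mathbb R,\qquad f(x)=\big(a^2+R(a,b,c),\,-2a\big),\qquad g(x,p)=c-p, \tag{9}$$

with $p_0=0$ and $\Omega=\{(T_1,T_2):0<T_2<T_1\}$. Put $t=T_2/T_1\in(0,1)$. The $T$-optimal solutions correspond to the minimizers of

$$(a-t)^2+R(a,b,p), \tag{10}$$

and $\lambda(x,p,T)=T_1\,\partial_cR(x)$.

**Theorem 3.6.** *Let $n\ge2$ and $r\ge3$, and put $\theta^*=(1+\mu_n)/(1+2\mu_n)$.*

*(i) There is a $C^r$ program (9), satisfying Hypothesis 2.1, such that for almost every $T\in\Omega$ the map $\Phi_T$ is not $\theta$-calm at $0$ for any $\theta>\theta^*$.*

*(ii) We have*

$$0\le\theta^*-\max\Big\{\frac12,\,1-\frac nr\Big\}\le\frac1{\sqrt{2r}}.$$

*If $r\ge2n$, this difference is also at most $\dfrac{2(n-1)}{r(r-2n+2)}$.*

*Proof.* Statement (i). Choose smooth functions $\chi_j:\mathbb R^{n-1}\to[0,1]$ with disjoint supports in the punctured unit ball, each equal to $1$ on some cube. Let $\iota_j$ map that cube affinely onto $[0,1]^{n-1}$. Let $R_0\ge0$ be smooth and vanish exactly on the closed unit ball. Define

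$$R(a,b,c)=R_0(b)+\sum_{j\ge1}\varepsilon_j\chi_j(b)\big[H_j(a,\iota_j(b))+e_j-c\big],\qquad e_j=A_j\eta_j^2,$$

where $H_j$ is an $(A_j,\eta_j)$-comb from Proposition 3.5.

We first choose $\varepsilon_j\in(0,1)$, with $\varepsilon_{j+1}<\varepsilon_j/4$, so small that the series converges in $C^r$ on bounded sets for every choice of the combs. We then choose the combs so that $A_j\le\varepsilon_j^{\,j}$ and $e_{j+1}\le e_j/2$.

Take $D=X$ and $V=(-1,1)$. The function (10) vanishes at $(t,0)$ and is positive unless $|a-t|\le1$ and $|b|\le1$. Hence Hypothesis 2.1 holds. For $p=0$ we have $R\ge0$, so every minimizer has $a=t$.

By Lebesgue's density theorem, almost every $t$ satisfies

$$\eta_j/8\le\operatorname{dist}(t,\eta_j\mathbb Z)\le\eta_j/4$$

for infinitely many $j$. Fix such $t$ and $j$. Let $a_0\in[0,1]$ be the point of $\eta_j\mathbb Z$ nearest to $t$, and take $p=2e_j$.

The brackets with index $i<j$ are nonnegative. Those with $i>j$ contribute at least $-2\varepsilon_ie_j>-\varepsilon_je_j/2$. By (b), the function (10) takes a value at most $-15\varepsilon_je_j/16$ with $a=t$. So at every minimizer $\chi_j>0$ and the $j$-th bracket is negative. At such a point, (10) is at least

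$$(a-t)^2+\gamma\min\{\operatorname{dist}(a,\eta_j\mathbb Z),\eta_j/4\}^2-\varepsilon_je_j,\qquad\gamma=\varepsilon_jA_j.$$

This expression has the unique minimizer $a^*=(t+\gamma a_0)/(1+\gamma)$, and by (b) its minimum is attained by (10). Every solution therefore has $a=a^*$, and $|a^*-t|\ge\varepsilon_jA_j\eta_j/16$. For $\theta>\theta^*$ it follows that

$$\frac{|a^*-t|}{p^\theta}\ge C^{-1}\varepsilon_jA_j^{\,1+\mu_n-\theta(1+2\mu_n)}\longrightarrow\infty.$$

Since the second objective is $-2a$, statement (i) is proved.

Statement (ii). Put $\alpha=r/2-1$ and $\beta=r/2-n$. Induction in (7) gives

$$1+2\mu_n=\frac{\alpha+1}{\alpha}\sum_{j=0}^{n-1}\frac{(n-1)!}{(n-1-j)!\,\alpha^j}.$$

This is the sum that appears in Erlang's loss formula. Let $\pi_0,\dots,\pi_{n-1}$ be the probabilities proportional to its terms, with first and second moments $s_1$ and $s_2$. Then $\theta^*=1/2+\alpha\pi_0/r$, and

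$$\alpha\pi_{j+1}=(n-1-j)\pi_j\qquad(0\le j\le n-1,\ \pi_n:=0).$$

Summing these identities gives $\alpha\pi_0=s_1+\beta$. Summing them with the factors $j+1$ gives $s_2+\beta s_1=n-1-s_1=\alpha(1-\pi_0)$. Since $s_2\ge s_1^2$,

$$s_1(s_1+\beta)\le n-1-s_1\le\alpha.$$

The difference in (ii) equals $\min\{s_1,s_1+\beta\}/r$, which lies between $0$ and $\sqrt\alpha/r\le(2r)^{-1/2}$. If $\beta\ge0$, the same inequality gives $s_1\le(n-1)/(\beta+1)$. $\square$

For example, when $n=2$ and $r\ge4$, the best exponent lies between $1-2/r$ and $1-2/r+2/r^2$.

### 3.2 The envelope formula

Theorem 3.3 stops short of the exponent $1$, even for smooth data. We now determine when that exponent is reached. The following lemma is a standard type of o-minimal statement, which we prove in the form needed.

**Lemma 3.7.** *Let $\xi(T,h)$ be a definable real function, defined for $T$ in an open ball $U$ and $0<h<\varepsilon_T$, with finite limit $\xi_0(T)$ as $h\downarrow0$. There are an open ball $U'\subset U$ and $\varepsilon>0$ such that $\xi$ is $C^1$ on $U'\times(0,\varepsilon)$, $\xi_0$ is $C^1$ on $U'$, and $\nabla_T\xi(T,h)\to\nabla\xi_0(T)$ on $U'$.*

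*Proof.* By (F1), the points of the domain near which $\xi$ is not defined and $C^1$ form a definable null set. Its fibre over a generic $T$ is finite. For generic $T$ we can thus choose $\varepsilon(T)>0$ definably so that $\xi$ is $C^1$ near $\{T\}\times(0,\varepsilon(T))$ and each $\partial_{T_i}\xi(T,\cdot)$ is monotone on this interval. Let $\xi_i(T)\in[-\infty,\infty]$ be its limit at $0$.

On a smaller ball, $\varepsilon(T)$ is bounded away from zero, $\xi_0$ is $C^1$, and the directions of monotonicity are constant. We may also assume that each $\xi_i$ is either finite and continuous or a constant infinity. Monotone convergence gives

$$\xi_0(T+se_i)-\xi_0(T)=\int_0^s\xi_i(T+s'e_i)\,ds',$$

where $e_i$ is the $i$-th basis vector. Hence $\xi_i=\partial_{T_i}\xi_0$. $\square$

In a definable program, shrink $V_0$ if necessary. The optimal solutions are the minimizers within a definable neighbourhood of $K$, so the objects of Definition 2.2 are definable for $p\in V_0$ and $T$ in any ball of $\Omega$.

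**Proposition 3.8.** *Let the program be definable, and let $U\subset\Omega$ be an open ball on which $v(p_0,\cdot)$ is $C^1$. Let $x(T,h)$ and $u(T,h)$ be definable, for $T\in U$ and $0<h<\varepsilon_T$. Suppose that $x(T,h)$ is $T$-optimal at $p_0+hu(T,h)$ and that $u(T,h)\to u(T)$ as $h\downarrow0$. Then, for some $T\in U$,*

$$w(T,h):=\frac{f(x(T,h))-y_T}{h}$$

*converges to an element of $\partial^+\ell_{u(T)}(T)$. Here the subscript $u(T)$ is held fixed when the superdifferential is taken.*

*Proof.* By (F2) and compactness, $x(T,h)$ has a limit $x(T)$. Put $\lambda(T)=\lambda(x(T),p_0,T)\in\Lambda(T)$. Proposition 3.1(iii) gives

$$\Delta(T,h):=\frac{Tf(x(T,h))-v(p_0,T)}h\longrightarrow\lambda(T)u(T)=\ell_{u(T)}(T).$$

Apply Lemma 3.7 successively to $\Delta$ and to the components of $x$ and $u$. Shrink the ball once more so that $\lambda(\cdot)$ is $C^1$.

Write $\partial_S$ for differentiation with respect to $T$ in the direction $S\in Y^*$, and $\lambda_h=\lambda(x(T,h),p_0+hu(T,h),T)$. Differentiating the constraint and applying the multiplier gives $T\,df(x)\,\partial_Sx=h\lambda_h\,\partial_Su$. Consequently

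$$\partial_S\Delta(T,h)=Sw(T,h)+\lambda_h\,\partial_Su(T,h).$$

Let $h\downarrow0$. We find that $w(T,h)$ converges to the vector $w$ determined by

$$Sw=\partial_S\big(\lambda(T)u(T)\big)-\lambda(T)\,\partial_Su(T)=(\partial_S\lambda(T))\,u(T).$$

Thus $w$ is the gradient at $T$ of the function $T'\mapsto\lambda(T')u(T)$. This function majorizes $\ell_{u(T)}$ and agrees with it at $T$. $\square$

**Theorem 3.9.** *Assume Hypothesis 2.1, and let the program be $C^1$ and definable. There is an open set $\Omega_0\subset\Omega$ of full measure such that the following hold for $T\in\Omega_0$.*

*(i) $\Phi_T$ is calm at $p_0$ and derivable at $(p_0,y_T)$.*

*(ii) For every $u\in P$, the function $\ell_u$ is Lipschitz near $T$, and*

$$\operatorname{co}D\Phi_T(p_0,y_T)(u)=\partial\ell_u(T). \tag{11}$$

*(iii) If $\Lambda(T)$ is a singleton, then $\Lambda$ is single-valued and $C^1$ near $T$, the map $\Phi_T$ is differentiable at $p_0$, and*

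$$S\big(\Phi_T'(p_0)u\big)=\big(d\Lambda_T(S)\big)u\qquad(S\in Y^*,\ u\in P). \tag{12}$$

*Proof.* It suffices to prove that the assertions are generic in each open ball of $\Omega$. By (F1) we may restrict attention to the set where $v(p_0,\cdot)$ is $C^1$.

Statement (i). The quotient in (1) is definable in $h$, so it has a limit. This proves derivability. Likewise

$$h^{-1}\max\{|y-y_T|:\ |p-p_0|=h,\ y\in\Phi_T(p)\}$$

has a limit in $[0,\infty]$. Suppose that this limit is infinite on a ball of weights. Choose definably a maximizing parameter $p_0+hu(T,h)$ and a corresponding solution $x(T,h)$. The unit vectors $u(T,h)$ converge by (F2), and Proposition 3.8 gives a contradiction. By (F1), calmness is generic.

Statement (ii). Put $\Gamma(T,u)=D\Phi_T(p_0,y_T)(u)$. By calmness this set is nonempty, and its elements have norm at most $c(T)|u|$ for a finite definable function $c$. We claim that, for generic $T$,

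$$\Gamma(T,u)\subset\partial^+\ell_u(T)\qquad\text{for all }u\in P. \tag{13}$$

Otherwise, on some ball we can choose definably $u(T)$ and $w(T)\in\Gamma(T,u(T))\setminus\partial^+\ell_{u(T)}(T)$. Choose definably a point of the compact graph of $\Phi_T|_{V_0}$ nearest to $(p_0,y_T)+h(u(T),w(T))$. Write it as $(p_0+hu(T,h),f(x(T,h)))$, with $x(T,h)$ a definable choice of optimal solution. By derivability, $u(T,h)\to u(T)$ and $w(T,h)\to w(T)$. This contradicts Proposition 3.8.

By (F1) and (F3), there is a definable open set $G$ of full measure on which (13) holds and $c$ is continuous, and over which the graphs of $\Gamma$ and of $(T,u)\mapsto\ell_u(T)$ are closed. The last function is locally bounded, hence continuous on $G\times P$. The set $G$ does not depend on $u$.

Now fix $u$. Outside a closed definable null set, $\ell_u$ is $C^1$, and there (13) gives $\Gamma(T,u)=\{\nabla\ell_u(T)\}$. These gradients are bounded near each point of $G$. Almost every line in any given direction meets the null set in finitely many points, so the continuous function $\ell_u$ is locally Lipschitz on $G$. Since $\Gamma$ has closed graph, every limit of these gradients at $T\in G$ belongs to $\Gamma(T,u)$. Therefore

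$$\partial\ell_u(T)\subset\operatorname{co}\Gamma(T,u)\subset\partial^+\ell_u(T)\subset\partial\ell_u(T).$$

Statement (iii). Remove the boundary of the definable set on which $\Lambda$ is single-valued, and the closure of the set of its interior points near which $\Lambda$ is not $C^1$. At a remaining weight with $\Lambda(T)$ a singleton, (11) shows that $\Gamma(T,\cdot)$ is the linear map described by (12).

Let $p_j\to p_0$, $p_j\ne p_0$, and $y_j\in\Phi_T(p_j)$. By calmness, the sequence $(p_j-p_0,y_j-y_T)/|p_j-p_0|$ is bounded. All its cluster points lie in the graph of this linear map, which proves differentiability. $\square$

The next proposition shows that these conclusions fail as soon as the class of data contains bump functions. Its first part uses the idea behind Lusin's theorem on primitives of measurable functions.

**Proposition 3.10.** *Let $C^M$ be non-quasianalytic. There are programs (9) with $n=2$ and data in $C^M$, satisfying Hypothesis 2.1, such that (10) is strictly convex and $\Lambda(T)=\{0\}$ for all $T\in\Omega$. Either of the following can be arranged.*

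*(i) Given any measurable $\xi:(0,1)\to\mathbb R$, the map $\Phi_T$ is differentiable at $0$ for almost every $T\in\Omega$, with $\Phi_T'(0)=2\xi(t)\,(t,-1)$.*

*(ii) For every $T\in\Omega$, the map $\Phi_T$ is neither calm at $0$ nor derivable at $(0,y_T)$.*

*All these programs have the same solutions at $p=0$, and their data have the same Taylor series at those solutions.*

*Proof. Part I: construction.* Choose a positive nonincreasing summable sequence $(\alpha_j)_{j\ge0}$ with $\alpha_jM_j/M_{j-1}\to\infty$. By [21, Theorem 1.3.5], there is a compactly supported smooth $\chi\ge0$ with integral $1$ and $|\chi^{(j)}|\le2^j/(\alpha_0\cdots\alpha_j)$. Translate it so that its support begins at $0$, and integrate three times from $-\infty$.

The resulting function $\kappa$ vanishes on $(-\infty,0]$ and satisfies $0<\kappa''\le1$ on $(0,\infty)$. On bounded sets,

$$|\kappa^{(j)}|\le C_\varepsilon\,\varepsilon^jM_j\qquad\text{for every }\varepsilon>0. \tag{14}$$

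For $j\ge1$, let $\sigma_j$ be real entire functions with $|\sigma_j|\le2^{-j-3}$ on $[-2,2]$, to be specified later. Put $\kappa_j(s)=\kappa(s-2^{-j})+\kappa(-s-2^{-j})$. On $D=(-2,2)^2\times\mathbb R$, define

$$\Xi(a,b)=\sum_{j\ge1}\varepsilon_j\,\kappa_j(b-\sigma_j(a)),\qquad R(a,b,c)=2\Xi(a,b)-2bc.$$

We first check that there are constants $C_j$ with

$$|\partial^\alpha[\kappa_j(b-\sigma_j(a))]|\le C_jM_{|\alpha|}\quad\text{on }[-2,2]^2\text{, for all }\alpha. \tag{15}$$

Let $\varphi=\pm(b-\sigma_j(a))-2^{-j}$. Let $B$ bound $|\varphi-\varphi(z_0)|$ on the complex unit polydiscs centred at the points $z_0\in[-2,2]^2$. To compute $\partial^\alpha(\kappa\circ\varphi)(z_0)$, we may replace $\kappa$ by its Taylor polynomial of degree $|\alpha|$ at $\varphi(z_0)$. Cauchy's estimate and (14), with $\varepsilon=1/(2B)$, then give

$$|\partial^\alpha(\kappa\circ\varphi)(z_0)|\le\alpha!\,C_\varepsilon\sum_{i\le|\alpha|}2^{-i}\frac{M_i}{i!}\le2C_\varepsilon M_{|\alpha|}.$$

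This proves (15).

Let $B_j\ge1$ be a nondecreasing sequence such that $B_j$ bounds $|\sigma_i'|$ and $|\sigma_i''|$ on $[-2,2]$ for $i\le j+1$. Put $\delta_j=\kappa'(2^{-j-1})\in(0,1)$. Choose $\varepsilon_j>0$ inductively so that

$$\varepsilon_j(C_j+6B_j^2)\le2^{-j},\qquad \varepsilon_{j+1}B_{j+1}\le2^{-j}\delta_j\varepsilon_j. \tag{16}$$

Then $\Xi\in C^M$. It is nonnegative, it vanishes exactly on $b=0$, and all its derivatives vanish there.

One half of (10) is $(a-t)^2/2+\Xi(a,b)-pb$. Its Hessian is

$$\Big(1-\sum_j\varepsilon_j\kappa_j'\sigma_j''\Big)da^2+\sum_j\varepsilon_j\kappa_j''\,(db-\sigma_j'\,da)^2.$$

Since $|\kappa_j'|\le3$ at the relevant arguments, the first coefficient is at least $1/2$. Also $\partial_b^2\Xi>0$ for $b\ne0$. So (10) is strictly convex.

For $p=0$ its minimizer is $(t,0)$, which gives $\Lambda(T)=\{0\}$ and the last assertion of the proposition. For small $|p|$, uniformly in $t\in(0,1)$, it has a unique minimizer $(a(p),b(p))$. This point lies in the interior of $[-1,3/2]\times[-1,1]$ and depends continuously on $p$. Thus Hypothesis 2.1 holds for a small interval $V$.

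*Part II: the difference quotient.* Put $q(p)=(a(p)-t)/p$ for $p\ne0$. Since $\Lambda(T)=\{0\}$, we have $v(p,T)-v(0,T)=o(p)$. Hence

$$\frac{\Phi_T(p)-\Phi_T(0)}p=2q(p)\,(t,-1)+o(1). \tag{17}$$

Every nonzero number $\kappa_i'(b-\sigma_i(a))$ has the sign of $b$. The stationarity equations therefore read

$$q(p)=\sum_iw_i\sigma_i'(a),\qquad w_i:=\frac{\varepsilon_i\kappa_i'(b-\sigma_i(a))}{p}\ge0,\qquad\sum_iw_i=1.$$

Let $j=j(p)$ be the first index with $w_j>0$. Then $|b|>\frac78\,2^{-j}$, so $|b-\sigma_{j+1}(a)|-2^{-j-1}\ge2^{-j-2}$. Together with (16), this gives

$$\delta_{j+1}\varepsilon_{j+1}\le|p|\le6\varepsilon_j. \tag{18}$$

In particular, $j(p)\to\infty$ as $p\to0$. By (16) and (18),

$$\sum_{i\ge j+2}w_iB_i\le3\cdot2^{-j},\qquad |a-t|\le6\varepsilon_jB_j.$$

The second bound implies $|\sigma_i'(a)-\sigma_i'(t)|\le2^{-j}$ for $i=j,j+1$. Consequently

$$\big|q(p)-w_j\sigma_j'(t)-(1-w_j)\sigma_{j+1}'(t)\big|\le7\cdot2^{-j}. \tag{19}$$

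*Part III: statement (i).* Extend $\xi$ by zero to $[-2,2]$. Choose a continuous function equal to $\xi$ outside a set of measure $2^{-j}$. Divide $[-2,2]$ into intervals on which its absolute value has integral at most $2^{-j-5}$. On each interval, subtract a continuous bump of constant sign with the same integral as the function, the supports having total measure at most $2^{-j}$.

The new function has a primitive bounded by $2^{-j-4}$. Approximate the function within $2^{-j-6}$ by a polynomial, and integrate. We obtain a polynomial $\sigma_j$ with $|\sigma_j|\le2^{-j-3}$. By the Borel–Cantelli lemma, $\sigma_j'\to\xi$ almost everywhere. Now (17) and (19) prove (i).

*Part IV: statement (ii).* Take

$$\sigma_j(a)=2^{-8i-10}\sin\big(2^{9i}a+\lfloor j/2\rfloor\pi/2\big),\qquad i=\lfloor j/8\rfloor.$$

For even $j$ we have $\sigma_j=\sigma_{j+1}$. Each full block of eight indices contains all four phases. So, for every $t$, the numbers $\sigma_j'(t)$ with $j$ even are unbounded above and below.

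By (18), $j(p)=j$ whenever $6\varepsilon_{j+1}<p<\delta_j\varepsilon_j$. Put $h_j=\delta_j\varepsilon_j/2$, and let $p_j/h_j\to1$. By (16), $j(p_j)=j$ for large $j$. Then (19) shows that $q(p_j)$ is unbounded above and below. In particular, $\Phi_T$ is not calm.

By continuity, $q$ vanishes along a sequence $p\downarrow0$, so $0\in D\Phi_T(0,y_T)(1)$. Derivability would give a sequence with $p_j/h_j\to1$ and $q(p_j)\to0$, which we have just excluded. $\square$

**Theorem 3.11.** *Let $M$ be as in Subsection 2.2, and consider programs with data in $C^M$ that satisfy Hypothesis 2.1. The following are equivalent.*

*(a) $C^M$ is quasianalytic.*

*(b) In every such program, $\Phi_T$ is calm at $p_0$ for almost every $T$.*

*(c) In every such program, $\Phi_T$ is derivable at $(p_0,y_T)$ for almost every $T$.*

*(d) Formula (12) holds for almost every $T$ in every such program for which $\Lambda$ is single-valued and $C^1$ and $\Phi_T$ is differentiable at $p_0$ for almost every $T$.*

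*When they hold, every such program satisfies all the conclusions of Theorem 3.9.*

*Proof.* Under (a), the programs are definable by [17], and Theorem 3.9 gives the other statements. If (a) fails, Proposition 3.10(ii) disproves (b) and (c). Proposition 3.10(i) with $\xi\equiv1$ disproves (d), because the right-hand side of (12) is then zero. $\square$

**Remark 3.12.** The function $\ell_u$ is positively homogeneous, so applying $T$ to (11) returns the scalar envelope formula $Tw=\ell_u(T)$. The additional information concerns the component in $\operatorname{Ker}T$.

Suppose that the program is definable and that a weight $T\in\Omega_0$ admits a differentiable selection of solutions, as in [7, Hypothesis 3.4]. Then $\ell_u(T)$ is linear in $u$, so $\Lambda(T)$ is a singleton and (12) applies. No assumption on a vector dual map is needed.

For general smooth programs, Proposition 3.10(i) shows that the derivative of $\Phi_T$, even when it exists, is not determined by the Taylor series of the data at the unperturbed solutions for all weights in $\Omega$.

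We close with a program that illustrates (11) and shows that the convex hull cannot be omitted.

**Example 3.13.** *Let $p\in\mathbb R^2$ be near $p_0=0$, and let $\Omega$ and $t$ be as in (9). Consider*

$$\operatorname{Min}\ \big(\tfrac12a^2+b(ac_1-c_2),\,-a\big),\qquad b^2=1,\quad(c_1,c_2)=p.$$

At $p=0$ the solutions are $a=t$, $b=\pm1$. Hence

$$\Lambda(T)=\{\pm(T_2,-T_1)\},\qquad\ell_u(T)=-|T_2u_1-T_1u_2|.$$

For general $p$, minimizing in $a$ gives $a=t-bp_1$, and the optimal signs are those with $b(tp_1-p_2)\le0$. So no weight admits a selection of solutions that is continuous at $0$. The optimal vectors are

$$\big(\tfrac12(t^2-p_1^2)-bp_2,\ -t+bp_1\big),$$

and therefore

$$D\Phi_T(0,y_T)(u)=\{b\,(-u_2,u_1):\ b=\pm1,\ b(tu_1-u_2)\le0\}.$$

If $tu_1\ne u_2$, this set is $\{\nabla\ell_u(T)\}$. For $u=(1,t)$ it consists of the two points $\pm(-t,1)$, and $\partial\ell_u(T)$ is the segment joining them, in agreement with (11).
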